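# Delayed Group Testing: How Many Agents Are Needed to Trace the Sources of an Epidemic with Random, Partly Logged Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing with probabilistic measurements, $k$ infected people among $n$ are identified by agents who catch the disease from each infected contact with probability $p$. The infection is assumed to stand still until the agents arrive. We ask how many agents are needed to find the $k$ original sources when they arrive $t$ days late. Our model iterates the same measurement. Every day each person has $d$ fresh random logged contacts, each transmitting with probability $p$. The disease also travels through unlogged contacts at a constant rate $\eta>0$. An infection lasts one day and gives no immunity.

For $pd>1$, $k\ge\log^3 n$, and outbreaks of size at most $n^{1-\delta}$, we determine the required number of agents up to a factor $n^{o(1)}$, among all strategies that choose their pools without consulting the logs. Above the threshold, a non-adaptive design and a polynomial-time decoder produce a short list containing almost every source whose logged chain of transmissions has survived. These form a constant fraction of all sources. Below it, no such strategy, even an adaptive one, does better than a blind guess. The threshold changes form at a critical delay, and beyond that delay it has two different forms according to whether $p^2d\ge1$.

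## I. Introduction

Imagine that a few members of a large population carry a virus, and that we want to find them with few laboratory tests. Since the work of Dorfman [1], the standard answer has been to test pools instead of individuals. Cheraghchi, Hormati, Karbasi and Vetterli [2] proposed to form the pools by sending *agents* into the population. An agent logs the people he meets, and each infected contact contaminates him with probability $p$. The decoder thus knows the contacts but not the transmissions. For a fixed infected set, a number of agents of order $k\log n$ is enough when $p$ is constant [3], [4], and the dependence on $p$ has been refined in [5].

A disease that contaminates agents also contaminates other people. By the time the agents are sent, the original carriers have recovered and the infection has moved through several generations. The agents can measure only the present state of the population, while the object of interest is its initial state. The two are linked by a product of sampling matrices, each of which is only partly known.

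This delay has two opposite effects. A source acquires many descendants, so a small sample of the population is likely to include some of them. On the other hand, the set of people that a source *might* have infected grows faster than the set it did infect, and the evidence is diluted. It is not clear in advance which effect wins, or whether late tests, taken together, can recover what each of them has lost.

In this paper we find the resulting cost for a natural random contact model. Our designs are non-adaptive, and our lower bound also covers adaptive ones. In the language of compressed sensing, we determine how many Boolean measurements are needed to locate a sparse vector that has first been passed through $t$ random, partially erased matrices.

## II. Problem Setting and Summary of the Results

The people are numbered from $1$ to $n$. Let $X_\tau$ be the set infected on day $\tau$ and let $N_\tau=|X_\tau|$. The set $X_0$ of *sources* is a uniformly random $k$-subset. On day $\tau+1$ the following happens independently for each person $z$.

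- He has $d$ *logged* contacts, drawn independently and uniformly from $[n]$. They form row $z$ of the contact matrix $M^{\mathsf c}_{\tau+1}$, which we call the log of that day.
- Each logged contact is *active* with probability $p$, independently.
- He belongs to $X_{\tau+1}$ if he has an active contact in $X_\tau$, or if an independent event of probability $1-e^{-\eta N_\tau/n}$ occurs. This event represents unlogged contacts.

An agent sent on day $\tau$ meets a set of people, his *pool*, of any size. Each member of the pool who lies in $X_\tau$ contaminates him independently with probability $p$, and he is then tested. Pools may depend on earlier test results but not on the logs. The decoder sees all logs, pools and results, knows the parameters, and outputs a list of suspects.

Throughout, $d$, $p\in(0,1)$, $\eta>0$ and $\delta>0$ are constants. We put
$$\Lambda=pd,\qquad R=\Lambda+\eta,\qquad q_\tau=kR^\tau/n .$$
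Thus $R$ is the reproduction number, $\Lambda$ is its logged part, and $q_\tau$ is the typical prevalence. Agents are available from day $t$ to day $T$. Our **standing assumptions** are
$$\Lambda>1,\qquad k\ge\log^3n,\qquad 1\le t\le T,\qquad q_T\le n^{-\delta}.$$
In particular $T=O(\log n)$. Logarithms are natural. The letters $C,c$ denote positive constants that may change from line to line, and "w.h.p." means with probability $1-o(1)$.

Call a source *traceable* if a chain of active logged contacts leads from it to someone on day $t$. W.h.p. at least $(\sigma-o(1))k$ sources are traceable, where $\sigma>0$ is the survival probability of a Galton–Watson process with Poisson$(\Lambda)$ offspring.

The answer to our problem is $m^*(t)=kR^t\mu^*(t)$, where
$$\mu^*(t)=\min_{h\in\{0,\dots,t\}}\ \max\{\Lambda^{-h},\ q_t\,(p\Lambda)^{-h}\}.$$
The first term in the maximum is the larger one exactly when $p^h\ge q_t$. Hence, up to constant factors, and with $s_1=\log\Lambda/\log(1/p)$,
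$$
m^*(t)\asymp\begin{cases}
k\,(R/\Lambda)^t & \text{if } q_t\le p^t,\\
k\,(R/\Lambda)^t\; q_t/p^t & \text{if } q_t> p^t \text{ and } p^2d\ge1,\\
kR^t\,q_t^{\,s_1} & \text{if } q_t> p^t \text{ and } p^2d<1 .
\end{cases}\tag{1}
$$
For every fixed $\varepsilon>0$ we prove two statements.

1. With $n^{\varepsilon}m^*(t)$ non-adaptive agents on day $t$, a polynomial-time decoder w.h.p. outputs at most $kn^\varepsilon$ suspects, who include all but $o(k)$ of the traceable sources (Theorem 6).
2. With at most $n^{-\varepsilon}m^*(t)$ agents, sent adaptively on days $t,\dots,T$, any list of at most $\phi n$ suspects contains at most $(\phi+o(1))k$ sources on average (Theorem 13).

In the first regime of (1), the delay costs only the factor lost to unlogged transmissions. This regime lasts for $\log(n/k)/\log(R/p)$ days. In the second, the trace of a source is weaker than the background and has to be averaged out. In the third, our decoder first finds the people infected on an intermediate day and then works backwards in stages.

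**Example 1.** Let $d=8$, $p=1/4$, $k=n^{1/4}$ and $t=x\log_2n$, with $\eta$ small. Up to $O(\eta)$ in the exponents, $m^*(t)$ equals $n^{1/4}$ for $x\le1/4$ and $n^{3x/2-1/8}$ for $1/4<x<3/4$. At $x=1/4$ the outbreak already has $n^{1/2}$ cases, yet the delay has cost nothing. At $x=1/2$ it has $n^{3/4}$ cases, and $n^{5/8}$ agents are needed.

Our approach is to pass to a simpler setting in which a random sample of the population is read without error. Section III gives this reduction and describes the decoder, and Section IV analyzes it. Section V contains the lower bound, which is the main difficulty. The observations share their ancestry, so their information cannot simply be added up. We move them back one day at a time, replacing them by independent noisy observations of the previous day that are at least as informative.

Locating the origin of an epidemic has been studied from a complete snapshot by Shah and Zaman [6], and from a few observers by Pinto, Thiran and Vetterli [7]. For many sources on random networks, belief propagation and the cavity method give algorithms and numerical phase diagrams [8]–[10]. Lecomte, Ódor and Thiran [11] proved bounds on the number of queries needed for one source on a path, and left other topologies open. Mishra, Adiga and Vullikanti [12] study the computation of a most likely cascade from given pooled tests. We know of no earlier matching bounds on the number of pooled tests for a spreading infection.

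Several of our tools are borrowed. The condition $p^2d\ge1$ and our linear score come from reconstruction on trees [13], [14]. The "less noisy" order of channels is due to Körner and Marton [15]; see [16] for its $\chi^2$ criterion, [17] for its tensorization, and [18] for its use in recursions on trees.

*Remark:* We do not treat a single source, complete logs ($\eta=0$), pools chosen with knowledge of the logs, static networks, immunity, or testing after the outbreak has saturated.

## III. Sampling Setting

For a person $u$ on day $\tau$, let $F_i(u)$ be the set of people on day $\tau+i$ who can be reached from $u$ along logged contacts. Let $Q_i(u)\subseteq F_i(u)$ consist of those reached along active ones. Let $j$ be the least integer with $\Lambda^j\ge\log^7n$. We call $u\in X_\tau$ *prolific* if $|Q_i(u)|\ge\Lambda^i/\log n$ for $j\le i\le\max\{j,T-\tau\}$.

**Lemma 2.** (a) With probability $1-n^{-\omega(1)}$, for all $\tau<T$,
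$$N_{\tau+1}=RN_\tau\big(1+O(q_\tau+N_\tau^{-1/2}\log n)\big),$$
and consequently $N_\tau=(1+o(1))nq_\tau$ for all $\tau\le T$.

(b) For each $\tau\le T$, w.h.p. $(\sigma+o(1))N_\tau$ members of $X_\tau$ are prolific, and all but $o(N_\tau)$ of the others have $Q_j(u)=\emptyset$.

*Proof.* Given the past, $N_{\tau+1}$ is binomial with mean $RN_\tau(1+O(N_\tau/n))$. A Chernoff bound gives (a), since the relative errors sum to $o(1)$.

Likewise, $|Q_{i+1}(u)|$ is binomial with mean $\Lambda|Q_i(u)|(1+O(|Q_i(u)|/n))$. During the first $j$ steps these sets w.h.p. have polylogarithmic size. So for one or two starting people, the sizes are within $o(1)$ in total variation of independent Galton–Watson processes.

For such a process, the $i$th generation divided by $\Lambda^i$ converges to a limit that is almost surely positive on survival [13]. Thus $|Q_j(u)|\ge\Lambda^j/\sqrt{\log n}$ with probability $\sigma+o(1)$, and $Q_j(u)=\emptyset$ with probability $1-\sigma+o(1)$. Chebyshev's inequality gives the corresponding counts. In the first case, the argument for (a) shows that $u$ is prolific with probability $1-o(1)$. ∎

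We call sizes satisfying (a) *typical*. We will often use the following symmetry: relabeling the people on any single day does not change the law of the process.

In the *sampling setting*, the states of $\mu_\tau n$ people, chosen in advance, are read without error on day $\tau$. We ignore rounding. By symmetry, these samples may be taken to be independent and uniformly random.

**Proposition 3.** (a) If $\mu nq_t\ge k$, then $O(\mu nq_t\log^2n)$ non-adaptive agents w.h.p. determine the states of a random sample of $\mu n$ people on day $t$.

(b) Any strategy with $m\le n$ agents on days $t,\dots,T$ can be simulated, except with probability $o(1)$, in the sampling setting with $\mu_\tau=\min\{1,\,m\log^2n/(nq_\tau)\}$ for $t\le\tau\le T$.

*Proof.* Part (a) is the argument of [3]. W.h.p. the sample contains at most $K=2\mu nq_t$ infected people. Let each of $K\log^2n$ agents meet each sampled person with probability $p/(4K)$. Every such person meets $\Theta(\log^2n)$ agents. Each of these is positive with probability at least $p$ if the person is infected, and at most $p/4$ otherwise. Thresholding the positive fraction at $p/2$ succeeds by Chernoff and union bounds.

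For (b), let each agent examine his pool in order and stop at the first contamination. Whenever a person is examined for the first time on a given day, exchange his label on that day with the smallest label not yet examined. The exchange depends only on what has been examined, so by symmetry it preserves the law of the process. The original logs can be recovered from the relabeled ones, and $X_0$ is unaffected.

W.h.p. no agent examines more than $C\log n$ infected people. On the other hand, w.h.p. the first $m\log^2n/q_\tau$ labels include at least $m\log^2n/4$ infected people. So only these labels are ever examined. ∎

### A. Decoding

Fix $\varepsilon>0$ and let $\gamma=\min\{\varepsilon/5,\delta/2\}$. Let $h_0=\lfloor c_0\log n\rfloor$, with the constant $c_0>0$ so small that
$$(dR/p)^{2h_0}\le n^{\gamma/2}.\tag{2}$$
The decoder uses two procedures.

**Scoring over $h$ days.** Let $P$ be the set of infected people in the sample of day $t$. Put $w_t=\mathbf 1_P-|P|/n$ and $w_\tau=(M^{\mathsf c}_{\tau+1})^{\top}w_{\tau+1}$, counting contacts with multiplicity. Output the $n^{1-\gamma}$ people with the largest values of $w_{t-h}$, breaking ties at random.

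**Peeling over $r$ days.** Given a list $\mathcal S$ for day $\tau+r$, output all people $u$ on day $\tau$ such that
$$|F_i(u)|\le d^i\log n\ \text{ for all } i\le r,\qquad |F_r(u)\cap\mathcal S|\ge\Lambda^r/\log^4n .$$

Peeling is a multi-day analogue of the distance decoder of [2]. We call a list $\mathcal S$ for day $\tau$ *useful* if $|\mathcal S|\le n^{1-\gamma}$ and $|\mathcal S\cap X_\tau|\ge N_\tau/\log^2n$.

## IV. Probabilistic Design

We show that scoring produces a useful list, and that peeling carries a useful list back in time while removing almost all false suspects.

**Lemma 4.** If $1\ge\mu\ge n^{\varepsilon/4}\max\{\Lambda^{-h},q_t(p\Lambda)^{-h}\}$, then scoring a sample of $\mu n$ people w.h.p. gives a useful list for day $t-h$.

*Proof.* Condition on typical sets $X_0,\dots,X_t$ and on $P$, where w.h.p. $|P|=(1+o(1))\mu N_t$. The rows of all logs are then independent.

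Write $q=N_\tau/n$. A given contact of $z$ on day $\tau+1$ lies in $X_\tau$ with probability $\pi_1=p/R+O(q)$ if $z\in X_{\tau+1}$, and with probability $\pi_0\le q$ otherwise. Given which contacts lie in $X_\tau$, they are independent and uniform within $X_\tau$ or its complement.

Every row has $d$ contacts, so $\sum_uw_\tau(u)=0$ for all $\tau$. Define
$$U_\tau=\sum_{u\in X_\tau}w_\tau(u),\qquad A_\tau=\sum_{u\in X_\tau}w_\tau(u)^2,\qquad B_\tau=\sum_uw_\tau(u)^2 .$$
Given $w_{\tau+1}$, the mean of $U_\tau$ is
$$\widehat U=d(\pi_1-\pi_0)U_{\tau+1}=(\Lambda/R)(1+O(q))\,U_{\tau+1}.$$
The mean of $w_\tau(u)$ is $\widehat U/N_\tau$ on $X_\tau$ and $-\widehat U/(n-N_\tau)$ elsewhere. Summing variances over the independent rows gives, still given $w_{\tau+1}$,
$$
\begin{aligned}
\operatorname{Var}U_\tau&\le C(A_{\tau+1}+qB_{\tau+1}),\\
\mathbb EA_\tau&\le(1+d/N_\tau)\,d\pi_1A_{\tau+1}+CqB_{\tau+1}+\widehat U^2/N_\tau,\\
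\mathbb EB_\tau&\le(1+d/N_\tau)\,dB_{\tau+1}+2\widehat U^2/N_\tau .
\end{aligned}
$$
For $\tau=t-i$, let $\bar U_\tau=\mathbb EU_\tau$ and normalize:
$$x_i=\frac{\mathbb EU_\tau^2}{\bar U_\tau^2},\qquad y_i=\frac{N_\tau\,\mathbb EA_\tau}{\bar U_\tau^2},\qquad z_i=\frac{N_\tau^2\,\mathbb EB_\tau}{n\bar U_\tau^2}.$$
Then $x_0=1$, $y_0\le C/\mu$ and $z_0\le Cq_t/\mu$. For some errors $e_i\ge0$ with $\sum e_i=o(1)$,
$$
\begin{aligned}
x_{i+1}&\le x_i+C(y_i+z_i)/N_{t-i},\\
y_{i+1}&\le(1+e_i)\,y_i/\Lambda+Cz_i+x_i,\\
z_{i+1}&\le(1+e_i)\,z_i/(p\Lambda)+Cq_{t-i}\,x_i .
\end{aligned}
$$
As long as the $x_i$ stay below $2$, summing geometric series gives
$$z_i\le C\Big(q_t+\frac{q_t(p\Lambda)^{-i}}\mu\Big),\qquad y_i\le C\Big(1+\frac{\Lambda^{-i}+q_t(p\Lambda)^{-i}}\mu\Big).$$
Since $p\Lambda<\Lambda<R$, the hypothesis implies $y_i+z_i\le CR^{h-i}$. Also $N_{t-i}\ge kR^{h-i}/2$, so each step increases $x_i$ by $O(1/k)$. By induction,
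$$x_h=1+o(1),\qquad y_h\le C,\qquad z_h\le C(n^{-\delta}+n^{-\varepsilon/4}).$$

Drop the subscript $t-h$. By the inequalities of Chebyshev and Markov, w.h.p.
$$U\ge\bar U/2,\qquad A\le\bar U^2\log n/N,\qquad B\le nz_h\bar U^2\log n/N^2 .$$
The set $\{u:w(u)\ge\bar U/(4N)\}$ has at most $16nz_h\log n\le n^{1-\gamma}$ members, so it is contained in the list. Its infected members have total score at least $\bar U/4$. By Cauchy–Schwarz there are at least $N/(16\log n)$ of them. ∎

**Lemma 5.** Let $h_0\le r\le2h_0$ and $\tau+r\le t$. Let $\mathcal S$ be a w.h.p. useful list for day $\tau+r$ that is either $X_t$ (with $\tau+r=t$) or has been computed by the above procedures. Then w.h.p. peeling outputs at most $N_\tau\log^Cn$ people, including all but $o(N_\tau)$ of the prolific members of $X_\tau$. In particular, its output is w.h.p. useful.

*Proof.* Condition on the history up to day $\tau+r$ and on the numbers of infected and healthy members of $\mathcal S$. By symmetry, both parts of $\mathcal S$ are then uniformly random subsets.

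If $u$ is prolific, then $|Q_r(u)\cap\mathcal S|$ is hypergeometric with mean at least $\Lambda^r/\log^3n$. It therefore exceeds the threshold w.h.p. Since $|F_i(u)|/d^i$ is a supermartingale, the size condition fails with probability at most $1/\log n$. So all but $o(N_\tau)$ prolific people are output w.h.p.

Now fix $u\notin X_\tau$. We work on the event that the sizes are typical and $u$ meets the size condition. The number of healthy members of $\mathcal S$ in $F_r(u)$ is hypergeometric with mean at most
$$2n^{-\gamma}d^r\log n=2n^{-\gamma}p^{-r}\Lambda^r\log n .$$
By (2), it reaches half the threshold with probability $n^{-\omega(1)}$.

It remains to bound $b_r$, where $b_i=|F_i(u)\cap X_{\tau+i}|$ and $b_0=0$. A person is counted in $b_{i+1}$ only if he has a contact in $F_i(u)$ and is infected either through that contact or in some other way. Given the past, $b_{i+1}$ is therefore binomial with mean at most
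$$\Lambda b_i+\iota_i,\qquad \iota_i=2q_\tau(dR)^{i+1}\log n .$$
Hence $\Pr[b_j>0]\le\sum_{i<j}\Lambda^{j-1-i}\iota_i\le q_\tau\log^Cn$.

Suppose that $b_j=0$. Put $\lambda_r=c\Lambda^{j-r}$ and $\lambda_i=\Lambda(e^{\lambda_{i+1}}-1)$. For small $c$, induction gives $\lambda_i\le2c\Lambda^{j-i}$ for $j\le i\le r$. We apply the bound $\mathbb Ee^{\lambda b}\le\exp((e^\lambda-1)\mathbb Eb)$ for binomials, one day at a time. On the events under consideration this gives
$$\mathbb Ee^{\lambda_rb_r}\le\exp\Big(\sum_{j\le i<r}\lambda_i\iota_i/\Lambda\Big)\le\exp\big(C\Lambda^jq_{\tau+r}\,p^{-r}\log n\big)\le2 .$$
So $b_r$ reaches half the threshold with probability at most $2\exp(-c\Lambda^j/(2\log^4n))=n^{-\omega(1)}$.

Thus each healthy person is output with probability at most $q_\tau\log^Cn$. Markov's inequality and Lemma 2 complete the proof. ∎

Combining these lemmas with Proposition 3 gives the upper bound.

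**Theorem 6.** Under the standing assumptions, for every fixed $\varepsilon>0$ there is a non-adaptive design with at most $n^\varepsilon m^*(t)$ agents on day $t$, and a polynomial-time decoder, with the following property. W.h.p. the decoder outputs at most $kn^\varepsilon$ people, including all but $o(k)$ of the traceable sources, of which there are at least $(\sigma-o(1))k$.

*Proof.* The number of traceable sources is bounded by Lemma 2(b). Let $\mu=\min\{1,n^{\varepsilon/2}\mu^*(t)\}$. Since $\mu\ge\Lambda^{-t}$, Proposition 3(a) lets us read a sample of $\mu n$ people within the budget.

If $t<h_0$, then $\mu=1$ by (2), and we know $X_t$. We output everyone from whom a chain of logged contacts leads to $X_t$. This list has at most $d^tN_t\le kn^\varepsilon$ members and contains all traceable sources.

Let $t\ge h_0$. If $\mu=1$, then $X_t$ is a useful list for day $t$. Otherwise, let $h'$ attain the minimum defining $\mu^*(t)$, and put $h=\min\{h',t-h_0\}$. Replacing $h'$ by $h$ increases the maximum by a factor of at most $\Lambda^{h_0}\le n^{\varepsilon/4}$, so Lemma 4 gives a useful list for day $t-h$.

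In both cases we hold a useful list for some day that is at least $h_0$. Divide the preceding period into $O(1)$ intervals with lengths in $[h_0,2h_0]$, and apply Lemma 5 to each. The last list has at most $k\log^Cn$ members and contains all but $o(k)$ of the prolific sources. By Lemma 2(b), all but $o(k)$ of the traceable sources are prolific. ∎

## V. Lower Bound

Fix $s\in(0,1)$, on which constants may now depend, and put
$$\beta=dp^{1+s},\qquad\zeta=1/\log n,\qquad Y_\tau=\zeta/q_\tau,\qquad\theta=\min\{2,\sqrt{R/p}\}.$$
We measure the strength of a likelihood ratio $\ell$ by
$$\psi(\ell)=\ell^{1+s}-1-(1+s)(\ell-1).$$
We have $\psi(\ell)\ge c(\ell-1)^2$ for $\ell\le2$, and $\psi(\ell)\ge c\ell^{1+s}$ for $\ell\ge\theta$. Moreover,
$$\psi(1+p(\ell-1))\le p^{1+s}\psi(\ell).\tag{3}$$
Indeed, both sides and their derivatives vanish at $\ell=1$, and the ratio of their second derivatives is $\big(p\ell/(1-p+p\ell)\big)^{1-s}\le1$.

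**Definition 7.** Let $\rho\in[0,1]$ and let $\nu$ be a finite measure on $(0,\infty)$. The *channel* $(\rho,\nu)$ acts independently on each person. It reveals his state with probability $\rho$. Independently, it outputs a Poisson process whose intensity is $\nu(d\ell)$ if he is healthy and $\ell\,\nu(d\ell)$ if he is infected. We write $\Phi(\nu)=\int\psi\,d\nu$.

The likelihood ratio of the points $\ell_i$ is $L=e^{-\int(\ell-1)d\nu}\prod_i\ell_i$, and it is a sufficient statistic. Let $V$ be its law for a healthy person, so that $L\,dV$ is its law for an infected one. The formula for exponential moments of a Poisson process gives
$$\int\psi(L)\,dV=e^{\Phi(\nu)}-1.\tag{4}$$

We need three auxiliary facts. The first says that a large value of $L$ is unlikely unless a single point is large.

**Lemma 8.** If $Y\ge2$, $\nu$ is supported on $(0,Y/\theta]$, and $\Phi=\Phi(\nu)\le1$, then
$$\int_{L>Y}L\,dV\le C\Phi\,(Y^{-2}+\Phi Y^{-s}).$$

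*Proof.* The left side is $\Pr[L>Y]$ for an infected person. If no point exceeds $2$, then $L\le L'$, where $L'$ is the likelihood ratio of the points in $(0,2]$ alone. Apply (4) to these points with $(\ell-1)^2(\ell+2)$ in place of $\psi$, which corresponds to $s=2$. This gives $\Pr[L'>Y]\le C\Phi Y^{-2}$.

Next, (4) gives $\Pr[L>x]\le C\Phi x^{-s}$ for $x\ge\theta$. By the Mecke formula [19], the probability that $L>Y$ and some point exceeds $2$ is at most
$$\int_{\ell>2}\Pr[\ell L>Y]\,\ell\,d\nu\le C\Phi Y^{-s}\int_{\ell>2}\ell^{1+s}d\nu\le C\Phi^2Y^{-s}.\qquad∎$$

The second fact compares two kinds of observations. Let $X$ range over the $N$-subsets of $[n]$. For a family of measures $\lambda_X$ and a signed measure $\Delta$ on these subsets, write $\lambda_\Delta=\sum_X\Delta(X)\lambda_X$. For a distribution $P$, and $\Delta\ll P$ of total mass zero, put
$$\mathcal Q(\lambda)=\int(d\lambda_\Delta)^2/d\lambda_P .$$

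**Lemma 9.** Let $Z$ consist of $n$ independent draws from a probability measure $\lambda_X$. Let $Z'$ be a Poisson process with intensity $\lambda'_X$, whose total mass is finite and does not depend on $X$. Suppose that $(1+\zeta)n\mathcal Q(\lambda)\le\mathcal Q(\lambda')$ for all $P$ and $\Delta$. Then, for every finitely valued $U$ that influences the observations only through $X$,
$$I(U;Z)\le I(U;Z')+e^{-c\zeta^2n}H(U).$$

*Proof.* For a large integer $J$, consider two experiments. The first outputs a point distributed according to the sub-probability measure $(1+\zeta)n\lambda_X/J$, and otherwise outputs nothing. The second does the same with $\lambda'_X/J$.

For any two priors on $X$, the relative entropy between the output laws is no larger for the first experiment than for the second. This follows from the hypothesis and the identity
$$D(\alpha_1\|\alpha_0)=\int_0^1(1-u)\int\frac{(d\alpha_1-d\alpha_0)^2}{(1-u)\,d\alpha_0+u\,d\alpha_1}\,du .$$
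Hence the first experiment has no larger mutual information with $U$, whatever the joint law of $(U,X)$.

Take $J$ copies of the first experiment and replace them one at a time by the second, conditioning on the other outputs. As $J\to\infty$, we find that $Z'$ is at least as informative as a Poisson$((1+\zeta)n)$ number of draws from $\lambda_X$. That number is at least $n$, except with probability $e^{-c\zeta^2n}$. ∎

**Lemma 10.** Let $|X|$ be known, and let $K$ be a random integer independent of $X$ with $\operatorname{Var}K\le C\,\mathbb EK$. Consider $K$ uniform samples, with or without replacement, either from $[n]$ (together with their states) or from $X$. They can be simulated from the channel $(\rho,0)$ and $O(\log n)$ nats of extra information, provided that $\rho n\ge2\mathbb EK$ or $\rho|X|\ge2\mathbb EK$, respectively.

*Proof.* The channel supplies a binomial number $B$ of distinct uniform samples of the required kind, with $\mathbb EB\ge2\mathbb EK$. We need at most $(K-B)_+$ more, each carrying at most $\log 2n$ nats. Finally,
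$$\mathbb E(K-B)_+\le\frac{\operatorname{Var}(K-B)}{4(\mathbb EB-\mathbb EK)}=O(1).\qquad∎$$

We can now move an observation back by one day.

**Lemma 11.** Let $\tau<T$. Let $\nu$ be supported on $(0,Y_{\tau+1}/\theta]$, with $\Phi=\Phi(\nu)\le\zeta^2$. There is a channel $(\rho',\nu')$, with $\nu'$ supported on $(0,Y_\tau/\theta]$, such that
$$\rho'\le Cq_\tau(\rho+\Phi)\log n,\qquad\Phi(\nu')\le(1+C\zeta)\beta\Phi+C\rho\,q_\tau^{-s}\log n,$$
and the following holds. Let $(X_0,X_\tau)$ have any joint law under which $|X_\tau|$ is a constant in $[nq_\tau/2,2nq_\tau]$, and generate day $\tau+1$ from $X_\tau$. Let $Z$ be the output of $(\rho,\nu)$ on $X_{\tau+1}$, and $Z'$ that of $(\rho',\nu')$ on $X_\tau$. Then
$$I(X_0;M^{\mathsf c}_{\tau+1},Z)\le I(X_0;Z')+O(\log n).$$

*Proof.* Write $X=X_\tau$, $q=|X|/n$, $Y=Y_{\tau+1}$ and $f=1-e^{-\eta q}\asymp q$. Given $X$, the contacts $v=(v_1,\dots,v_d)$ of a person on day $\tau+1$, together with his channel output, form one of $n$ independent draws from a law $\lambda_X$. We bound $\mathcal Q(\lambda)$ for arbitrary $P$ and $\Delta$.

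Put $a(z)=P(z\in X)$ and $g(z)=\Delta(z\in X)$. Since $|X|$ is fixed, $a$ has average $q$ and $g$ has average $0$. For $B\subseteq[d]$, define $a_B(v)$ and $g_B(v)$ in the same way from the event that $v_i\in X$ for all $i\in B$.

A person with contacts $v$ is infected with probability $1-(1-f)\prod_i(1-p\mathbf 1_{v_i\in X})$. Let $\pi$ and $\pi_\Delta$ be the integrals of this quantity against $P$ and $\Delta$. Then
$$1-\pi\ge c,\qquad\pi\ge\max\{f,\,p\,a(v_i)\}\ge c\,(q+a(v_i))\quad\text{for each }i.\tag{5}$$
The bound by $f$ is where unlogged contacts are used. Expanding the product gives
$$\pi_\Delta^2\le(1+\zeta)\,p^2\Big(\sum_ig(v_i)\Big)^2+C\zeta^{-1}\sum_{|B|\ge2}g_B^2 .\tag{6}$$
Finally, with $v$ uniform, $\mathcal Q(\lambda)\le\mathbb E_v[\pi_\Delta^2\,\kappa]$, where
$$\kappa=\frac{\rho}{\pi(1-\pi)}+\int\frac{(L-1)^2}{1+(L-1)\pi}\,dV .\tag{7}$$
We split $\mathbb E_v[\pi_\Delta^2\kappa]$ into three parts and dominate each by a Poisson process.

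*Part 1: the first term of (6), for $L\le Y$.* Fix such an $L$. Put
$$\omega=\frac1{1+(L-1)\pi},\qquad\omega_0(z)=\frac1{1+(L-1)p\,a(z)},\qquad u(z)=|L-1|\,a(z).$$
Note that $\omega_0\ge1/(1+u)$ and $\mathbb E_zu\le Yq\le C\zeta$. We claim that
$$\mathbb E_v\Big[\omega\Big(\sum_ig(v_i)\Big)^2\Big]\le(1+C\zeta)\,d\;\mathbb E_z[\omega_0g^2].\tag{8}$$

Consider the diagonal terms. If $L\ge1$, then $\omega\le\omega_0(v_1)$ by (5). If $L<1$, the denominators are bounded below, and
$$\omega\le\omega_0(v_1)+C\Big(f+\sum_{i\ge2}a(v_i)\Big),\qquad\omega_0\ge1 .$$
In both cases $\mathbb E[\omega\mid v_1]\le(1+Cq)\,\omega_0(v_1)$.

For the cross terms, let $\omega^{(1)},\omega^{(2)},\omega^{(12)}$ denote $\omega$ with the indicated contacts deleted from the product defining $\pi$. Since $g$ has average $0$,
$$\mathbb E[g(v_1)g(v_2)\,\omega]=\mathbb E\big[g(v_1)g(v_2)\,(\omega-\omega^{(1)}-\omega^{(2)}+\omega^{(12)})\big].$$
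All four weights are bounded, and deleting contact $i$ changes $\pi$ by at most $a(v_i)$. So the combination of weights is at most $C\min\{1,u(v_1),u(v_2)\}$ in absolute value. By Cauchy–Schwarz, the cross term is at most
$$C\Big(\mathbb E_z|g|\sqrt{\min\{1,u\}}\Big)^2\le C\,\mathbb E_z\Big[\frac{g^2}{1+u}\Big]\,\mathbb E_z[2u]\le C\zeta\,\mathbb E_z[\omega_0g^2].$$
This proves (8).

The contribution of this part to $(1+\zeta)n\mathcal Q(\lambda)$ is therefore at most
$$(1+C\zeta)\,d\sum_zg(z)^2\int_{L\le Y}\frac{p^2(L-1)^2}{1+(L-1)p\,a(z)}\,dV .$$
This is exactly $\mathcal Q$ for the channel $(0,\nu_1)$, where $\nu_1$ is the image of $(1+C\zeta)d\,V|_{L\le Y}$ under $L\mapsto1+p(L-1)$. Its support lies below $1+pY=1+(p/R)Y_\tau\le Y_\tau/\theta$. By (3) and (4),
$$\Phi(\nu_1)\le(1+C\zeta)\beta\Phi .$$

*Part 2: the first term of (6), for the rest of (7).* Let $\xi=\int_{L>Y}L\,dV$. The rest of (7) is at most $C(\rho+\xi)/\pi$. By (5), its contribution is at most
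$$C(\rho+\xi)\sum_z\frac{g(z)^2}{q+a(z)} .$$
Let $\nu_2$ be an atom at $y=Y_\tau/\theta$ with mass $C'(\rho+\xi)\log n/(y-1)$. Its value of $\mathcal Q$ is
$$C'(\rho+\xi)\log n\sum_z\frac{g(z)^2}{(y-1)^{-1}+a(z)} .$$
Since $(y-1)^{-1}\le Cq\log n$, this dominates the contribution when $C'$ is large. By Lemma 8, and since $Y\ge n^{\delta/2}$,
$$\Phi(\nu_2)\le C(\rho+\xi)Y_\tau^s\log n\le C\rho\,q_\tau^{-s}\log n+C\zeta\Phi .$$

*Part 3: the second term of (6).* By (4) and (5),
$$\pi\kappa\le C\rho+C\int\min\{(L-1)^2,|L-1|\}\,dV\le C(\rho+\Phi).$$
Also $\pi\ge pa_B$. So this part contributes at most $An\sum_{|B|\ge2}\mathbb E_v[g_B^2/a_B]$, with $A=C(\rho+\Phi)\log n$.

This is exactly $\mathcal Q$ for independent Poisson processes, one for each $B$, with intensity $An^{1-|B|}$ at every tuple in $X^{|B|}$. Together they reveal a compound Poisson number of independent uniform samples from $X$, with mean at most $CAnq^2$. By Lemma 10, they can be simulated from a channel $(\rho',0)$ with $\rho'=\min\{1,CAq_\tau\}$ and $O(\log n)$ extra nats.

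The total masses of all these processes depend only on $|X|$, and $\mathcal Q$ is additive over independent Poisson processes. Lemma 9 now proves the claim, with $\nu'=\nu_1+\nu_2$. ∎

Iterating this step bounds the information in any sampling schedule.

**Proposition 12.** Under the standing assumptions, fix $s\in(0,1)$ and $\varepsilon>0$. Suppose that in the sampling setting
$$\mu_\tau\,q_\tau^{-s}\max\{1,\beta^\tau\}\le n^{-\varepsilon}\qquad\text{for all }\tau\le T .$$
Then the mutual information between $X_0$ and the collection of all logs and samples is $o(k)$.

*Proof.* Let $(\rho_T,\nu_T)=(2\mu_T,0)$. Going backwards, obtain $(\rho',\nu')$ from $(\rho_{\tau+1},\nu_{\tau+1})$ by Lemma 11, and put $(\rho_\tau,\nu_\tau)=(\rho'+2\mu_\tau,\nu')$. Define
$$\Psi_\tau=\Phi(\nu_\tau)+\rho_\tau q_\tau^{-s}\log^2n .$$
Since $q_\tau^{1-s}$ is polynomially small, the bounds of Lemma 11 give
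$$\Psi_\tau\le(1+C\zeta)\,\beta\,\Psi_{\tau+1}+2\mu_\tau q_\tau^{-s}\log^2n .$$
As $T=O(\log n)$, it follows that
$$\Psi_\tau\le C\log^2n\sum_{\tau'\ge\tau}\beta^{\tau'-\tau}\mu_{\tau'}q_{\tau'}^{-s}\le Cn^{-\varepsilon}\log^3n .$$
By induction, this also verifies the hypothesis $\Phi\le\zeta^2$ at every step.

Let $\mathcal D_\tau$ consist of the logs up to day $\tau$, the samples before day $\tau$, and the sizes $N_0,\dots,N_\tau$. Let $Z_\tau$ be the output of $(\rho_\tau,\nu_\tau)$ on $X_\tau$, and put $I_\tau=I(X_0;\mathcal D_\tau,Z_\tau)$. By Lemma 10, the information that we want to bound is at most $I_T+O(\log n)$.

We claim that $I_{\tau+1}\le I_\tau+O(\log n)$. First remove $N_{\tau+1}$ from $\mathcal D_{\tau+1}$, at a cost of at most $\log(n+1)$. Next, condition on $\mathcal D_\tau$ and the sample of day $\tau$. This fixes $|X_\tau|$ and changes only the joint law of $(X_0,X_\tau)$, so Lemma 11 applies. Atypical sizes contribute $n^{-\omega(1)}H(X_0)$. Finally, by Lemma 10, the additional rate $2\mu_\tau$ simulates the sample of day $\tau$ with $O(\log n)$ extra nats. This proves the claim.

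The channel on day $0$ acts independently on each person, so $I_0$ is at most the sum of the informations about the individual states. The revealed states contribute $O(k\rho_0\log n)$. The Poisson outputs contribute at most
$$k\int(\ell\log\ell-\ell+1)\,d\nu_0\le k\,\Phi(\nu_0)/s .$$
The total is $O(k\Psi_0+\log^2n)=o(k)$. ∎

**Theorem 13.** Under the standing assumptions, fix $\varepsilon>0$ and let $m\le n^{-\varepsilon}m^*(t)$. Suppose that $m$ agents are sent on days $t,\dots,T$, with pools that may depend on earlier results but not on the logs. Then any decoder that outputs at most $\phi n$ people lists at most $(\phi+o(1))k$ sources in expectation.

*Proof.* By Proposition 3(b), we may work in the sampling setting with $\mu_\tau=m\log^2n/(nq_\tau)$ for $\tau\ge t$, and $\mu_\tau=0$ before. Since $\beta<R$, the quantity in Proposition 12 is largest at $\tau=t$. There it is at most
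$$n^{-\varepsilon}\log^2n\cdot\mu^*(t)\,q_t^{-s}\max\{1,(\Lambda p^s)^t\}.$$
In the three regimes of (1), take $s=0$, $s=1$ and $s=s_1$, respectively. In each case the factor after $\log^2n$ is $O(1)$, and in the third case $s_1\in(0,1)$.

In the first two cases, move $s$ into $(0,1)$ by a sufficiently small constant. This changes the factor by at most $n^{\varepsilon/4}$, because $t$ and $\log(1/q_t)$ are $O(\log n)$. Proposition 12 then applies with $\varepsilon/2$, so the decoder's information about $X_0$ is $I=o(k)$.

If the list $\mathcal S$ were independent of $X_0$, then $|\mathcal S\cap X_0|$ would be hypergeometric, given $\mathcal S$, with mean at most $\phi k$. The Donsker–Varadhan inequality therefore gives, for every $\lambda>0$,
$$\lambda\,\mathbb E|\mathcal S\cap X_0|\le I+\phi k\,(e^\lambda-1).$$
Letting $\lambda\to0$ slowly enough that $I/(\lambda k)\to0$ finishes the proof. ∎

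Observe that Proposition 12 also covers surveillance without pooling, in which a fixed number of people, chosen in advance, are tested every day. For $s=\log\Lambda/\log(R/p)$ we have $\beta=R^s$, so its condition reads $\mu\le n^{-\varepsilon}(k/n)^s$ on every day. The proof of Theorem 6 matches this bound with a single sample taken on day $\lfloor\log(n/k)/\log(R/p)\rfloor$, provided that this day lies within the testing period. Under the same assumptions, the threshold for individual tests is therefore $n^{1+o(1)}(k/n)^s$.
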